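\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Optimal feedback decay rates for a 1-d heat and wave cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best decay rates that a feedback can produce in the boundary
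coupled heat-wave cascade of Davron, Marx and Lissy. A feedback here is any linear
state feedback, bounded or not, that generates a $C_0$-semigroup on the energy
space. These authors state the rate $t^{-1/2}$ for data in the domain of the
closed-loop generator. We show that no feedback achieves it: the optimal rate on
that domain is $(1+o(1))/(2\log^2t)$, and an explicit bounded feedback attains it,
constant included. Polynomial decay forces a Gevrey condition of order $2$ on the
data. On a scale $\cG_\theta$, $0<\theta\le1$, of spaces of such data, a second
explicit feedback gives the optimal rate $t^{-\theta}$, whereas the feedback of
Davron, Marx and Lissy cannot exceed the exponent $\theta/2$. The rate $t^{-1}$
obtained on $\cG_1$ has the largest possible exponent: no feedback exceeds it, even
when the initial state is a single undamped eigenvector.
\end{abstract}

\section{Introduction}
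We ask how fast a feedback can bring to rest the cascade
\begin{equation}\label{eq:system}
\left\lbrace \begin{array}{rcl cc}
z_t(t,x) &=& z_{xx}(t,x),&t>0,& 0<x<1,\\
z_x(t,0) &=& 0,\\
z_x(t,1) &=& u(t),\\
w_{tt}(t,x) &=& w_{xx}(t,x),&t>0,& 0<x<1,\\
w_x(t,0) &=& z(t,0),\\
w(t,1) &=& 0,
\end{array}\right.
\end{equation}
in which the scalar control $u$ reaches the string only after diffusing through a
rod. This system was studied by Davron, Marx and Lissy \cite{DML}. Their
stabilization result \cite[Theorem 1.6]{DML} asserts that some feedback makes the
norm of the solution decay like $t^{-1/2}$, for all data in the domain of the
closed-loop generator.

That statement cannot be strengthened as it stands, because it is false. We disprove
it, and we locate the error in Appendix \ref{app}. We replace it by two optimal
results. Theorem \ref{theo:log} gives the best rate, with the best constant, for the
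data considered in \cite[Theorem 1.6]{DML}. Theorem \ref{theo:poly} gives the best
rates on spaces of data for which polynomial decay is possible, and reaches $t^{-1}$.
In both cases our feedback is strictly faster than the one of \cite{DML}. The two
theorems follow from results on a class of abstract systems (Theorems
\ref{theo:obstruction} and \ref{theo:placement}).

\subsection{Well-posedness and modal coordinates}
The state is $\bZ=(z,w,\tilde w)$, where $\tilde w$ stands for $w_t$. It lives in
the complex Hilbert space
\[
\cX=L^2(0,1)\times W,\qquad W=\{w\in H^1(0,1):w(1)=0\}\times L^2(0,1),
\]
with $\|\bZ\|^2=\int_0^1(|z|^2+|w_x|^2+|\tilde w|^2)\,dx$. By
\cite[Proposition 1.1]{DML}, \eqref{eq:system} has the form $\dot\bZ=\cA\bZ+\cB u$,
where $\cA$ generates a $C_0$-semigroup on $\cX$ and
$\cB:\mathbb C\to\cX_{-1}=D(\cA^*)'$ is admissible. The adjoints are
\begin{equation}\label{eq:adjoint}
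\cA^*(\varphi,\psi,\tilde\psi)=(\varphi_{xx},-\tilde\psi,-\psi_{xx}),\qquad
\cB^*(\varphi,\psi,\tilde\psi)=\varphi(1),
\end{equation}
defined on the triples of $H^2\times H^2\times H^1$ such that
$\psi(1)=\tilde\psi(1)=\psi_x(0)=\varphi_x(1)=0$ and $\varphi_x(0)=\tilde\psi(0)$.
We use the notion of feedback of \cite[Definition 3.12]{DML}, which requires neither
boundedness nor admissibility.

\begin{Definition}\label{def:feedback}
Given a linear map $\cK:D(\cK)\subset\cX\to\mathbb C$, let $\cA_\cK$ be the
restriction of $\cA_{-1}+\cB\cK$ to
$\{\bZ\in D(\cK):\cA_{-1}\bZ+\cB\cK\bZ\in\cX\}$. We call $\cK$ a feedback when
$\cA_\cK$ generates a $C_0$-semigroup on $\cX$.
\end{Definition}

Put $\jb\mu=1+|\mu|$. The undamped eigenvalues of $\cA$ are the $i\mu$ with
$\mu\in\Lambda:=\{0\}\cup\pi(\mathbb Z+\frac12)$, and the corresponding eigenvectors
are
\[
\bZ_0=(1,x-1,0),\qquad \bZ_\mu=(0,f_\mu),\quad
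f_\mu=\Big(\frac{\cos\mu x}{i\mu},\cos\mu x\Big)\quad(\mu\neq0).
\]
Let $p_0(\bZ)=\int_0^1z\,dx$ and $\beta_0=1$. For $\mu\in\Lambda\setminus\{0\}$ let
\[
p_\mu(\bZ)=\int_0^1\big(z\varphi_\mu+\tilde w\cos\mu x-iw_x\sin\mu x\big)dx,\qquad
\varphi_\mu(x)=-\frac{\cosh(\sqrt{i\mu}\,(1-x))}{\sqrt{i\mu}\,\sinh\sqrt{i\mu}},
\qquad \beta_\mu=\varphi_\mu(1).
\]
We shall check in Lemma \ref{lem:diag} that, along the solutions of
\eqref{eq:system},
\begin{equation}\label{eq:modes}
\dot p_\mu=i\mu\,p_\mu+\beta_\mu u,\qquad
|\beta_\mu|\asymp\jb\mu^{-1/2}e^{-\sqrt{|\mu|/2}}.
\end{equation}
Here and below, $a\lesssim b$ means $a\le Cb$ for some constant $C$, and $a\asymp b$
means $a\lesssim b\lesssim a$.

\subsection{Stabilization}
When a 1-d heat equation and a 1-d wave equation act on each other through an
interface, classical solutions can decay polynomially without any control. This was
shown by Zhang and Zuazua \cite{ZZ}, and a resolvent approach to the optimal rate is
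due to Batty, Paunonen and Seifert \cite{BPS}. For internally coupled cascades,
Lhachemi, Prieur and Tr\'elat obtained exponential stabilization when the control acts
on the wave \cite{LPT1}, and studied controllability for both directions of the
coupling \cite{LPT2}.

For \eqref{eq:system}, it is deduced in \cite{DML} from a theorem of Rebarber and
Zwart \cite{RZ} that open-loop exponential stabilization fails, and the same is
conjectured for feedbacks. The feedback proposed in \cite{DML} is obtained by solving
a Sylvester equation and using collocated damping in the new coordinates, to which
the theory of \cite{CPSST} applies. Roughly speaking, collocated damping acts on the
frequency $\mu$ at the rate $|\beta_\mu|^2$. Our feedbacks act at the rate
$|\beta_\mu|$, up to a power of $\jb\mu$. They are of the form
\begin{equation}\label{eq:gain}
\cK\bZ=-\sum_{\mu\in\Lambda}\kappa_\mu\,p_\mu(\bZ),\qquad
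\kappa_\mu=\frac{\delta_\mu}{\beta_\mu}
\prod_{\nu\in\Lambda\setminus\{\mu\}}\Big(1+\frac{\delta_\nu}{i(\mu-\nu)}\Big).
\end{equation}
For a small fixed $\epsilon>0$ we define
\begin{itemize}
\item $\cK_1$ by $\delta_\mu=\epsilon\jb\mu^{-1}|\beta_\mu|$, with $D(\cK_1)=\cX$;
\item $\cK_2$ by $\delta_\mu=\epsilon\jb\mu^{1/4}|\beta_\mu|$, with
$D(\cK_2)=\{\bZ\in\cX:\sum\jb\mu^2|p_\mu(\bZ)|^2<\infty\}$.
\end{itemize}
Both take real values on real states, because the terms $\mu$ and $-\mu$ are then
conjugate. For a feedback $\cK$ and an integer $n\ge1$, the decay rate on
$D(\cA_\cK^n)$ is
\[
m_{\cK,n}(t)=\sup\big\{\|e^{t\cA_\cK}\bZ^0\|:\ \bZ^0\in D(\cA_\cK^n),\
\|\bZ^0\|+\|\cA_\cK^n\bZ^0\|\le1\big\}.
\]

\begin{Theorem}\label{theo:log}
\begin{itemize}
\item[]
\item[(i)] For every feedback $\cK$ and every $n\ge1$,
\[
\liminf_{t\to\infty}\,(2\log^2t)^n\,m_{\cK,n}(t)\ge1.
\]
\item[(ii)] For $\epsilon$ small enough, $\cK_1$ is a bounded feedback, its
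closed-loop semigroup is bounded and strongly stable, and for every $n\ge1$,
\[
\lim_{t\to\infty}\,(2\log^2t)^n\,m_{\cK_1,n}(t)=1.
\]
\end{itemize}
\end{Theorem}

Item (i) with $n=1$ disproves \cite[Theorem 1.6]{DML}. It also proves the conjecture
of \cite[\S1.3]{DML} that no feedback stabilizes \eqref{eq:system} exponentially in
$\cX$.

\subsection{Polynomial rates}
To obtain polynomial decay one has to change the class of data. For $0<\theta\le1$,
let $\cG_\theta$ be the dense subspace of $\cX$ on which
\[
\|\bZ\|_{\cG_\theta}^2=\|\bZ\|^2+\sum_{\mu\in\Lambda}
\Big(\jb\mu^{1/4}e^{\sqrt{|\mu|/2}}\Big)^{2\theta}|p_\mu(\bZ)|^2
\]
is finite. When $z=0$, this is a Gevrey condition of order $2$ on the Fourier
coefficients of $(w,\tilde w)$. The null controllable data exhibited in
\cite[Proposition 1.3]{DML} correspond to the larger weight
$\jb\mu^{1/2}e^{\sqrt{|\mu|/2}}$, so they all belong to $\cG_1$.

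\begin{Theorem}\label{theo:poly}
\begin{itemize}
\item[]
\item[(i)] For $\epsilon$ small enough, $\cK_2$ is a feedback, its closed-loop
semigroup is bounded and strongly stable, and for every $0<\theta\le1$,
\[
\exists c>0,\quad\forall\bZ^0\in\cG_\theta,\quad\forall t\ge0,\quad
\|e^{t\cA_{\cK_2}}\bZ^0\|\le\frac{c}{(1+t)^\theta}\|\bZ^0\|_{\cG_\theta}.
\]
\item[(ii)] For every feedback $\cK$ and every $0<\theta\le1$,
\[
\limsup_{t\to\infty}\,t^\theta\|e^{t\cA_\cK}\|_{\cG_\theta\to\cX}>0.
\]
\item[(iii)] For every feedback $\cK$, every $\mu\in\Lambda$ and every $a>1$,
\[
\lim_{t\to\infty}t^a\|e^{t\cA_\cK}\bZ_\mu\|=\infty.
\]
\end{itemize}
\end{Theorem}

By (ii), the rates in (i) cannot be improved even by a logarithm. By (iii), the
exponent $1$ cannot be exceeded on any class of data that contains one of the
$\bZ_\mu$, although each $\bZ_\mu$ is null controllable in open loop. The reason is
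that a feedback which acts on one mode necessarily excites high frequencies that are
almost undamped.

The next result shows that the Gevrey condition is necessary. It also shows that
nonlinear, time-varying or dynamic controllers that keep the temperature bounded
cannot improve the logarithmic rate.

\begin{Proposition}\label{prop:open}
\begin{itemize}
\item[]
\item[(i)] Let $0<\theta<1$ and $\bZ^0\in\cX$. If $\|\bZ(t)\|=O(t^{-\theta})$ for some
control $u\in L^2_{\rm loc}[0,\infty)$, or for some feedback, then
$\bZ^0\in\cG_{\theta'}$ for all $0<\theta'<\theta$.
\item[(ii)] Let $n\ge1$. To each $\bZ^0\in D(\cA^n)$ with
$\|\bZ^0\|+\|\cA^n\bZ^0\|\le1$, assign a control in $L^2_{\rm loc}[0,\infty)$. If
$\|z(t)\|_{L^2}$ is bounded uniformly in $t$ and $\bZ^0$, then
$\liminf_{t\to\infty}(2\log^2t)^n\sup_{\bZ^0}\|\bZ(t)\|\ge1$.
\end{itemize}
\end{Proposition}

Thus every state that some control drives to zero at a polynomial rate lies in
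$\bigcup_\theta\cG_\theta$, and is driven to zero at a polynomial rate by the single
feedback $\cK_2$. This union does not contain $\bigcap_nD(\cA^n)$, as the state
$\sum_\mu e^{-|\mu|^{1/3}}\bZ_\mu$ shows. Finally, we compare our feedbacks with the
one of \cite{DML}.

\begin{Proposition}\label{prop:collocated}
Let $\cK_{\rm col}$ be the feedback constructed in \cite[\S3.4]{DML}, and let
$0<\theta\le1$. Then
\[
\liminf_{t\to\infty}\,(2\log^2t)\,m_{\cK_{\rm col},1}(t)\ge4,\qquad
\liminf_{t\to\infty}\,(t\log t)^{\theta/2}
\|e^{t\cA_{\cK_{\rm col}}}\|_{\cG_\theta\to\cX}>0.
\]
\end{Proposition}

So $\cK_1$ gains at least a factor $4$ in the logarithmic rate, and $\cK_2$ at least
doubles the polynomial exponent. On $\cG_1$ the exponent goes from at most $1/2$ to
$1$.

\begin{Remark}
The $p_\mu$ are the Sylvester coordinates of \cite{DML}, written without
pre-stabilization. The product in \eqref{eq:gain} is the classical pole placement
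formula. In infinite dimension, Sun \cite{Sun} and Xu and Sallet \cite{XS} showed,
under spectral hypotheses, that bounded feedbacks produce exactly the eigenvalue
shifts whose quotients by the control coefficients are square summable. See also
\cite{Reb} for unbounded control operators and \cite{Chen} for ensemble systems. The
feedback $\cK_1$ is of this classical type, while $\cK_2$ violates the summability
condition. Conjugating the closed loop to a simple target is also the principle of
Fredholm backstepping and $F$-equivalence \cite{GHMXZ,HL}. What we add is a bound on
the shifts that holds for every feedback of Definition \ref{def:feedback}, a
construction that reaches this bound, and the optimal rates that follow.
\end{Remark}

Section \ref{sec:abstract} proves the bound and the matching construction for
abstract diagonal systems. Section \ref{sec:application} applies them to
\eqref{eq:system}. Appendix \ref{app} deals with the collocated feedback.

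\section{Feedbacks for abstract diagonal systems}\label{sec:abstract}

\subsection{Abstract setting}
In this section $\Lambda$ and $(\beta_\mu)$ are general. We consider a set
$\Sigma=\Sigma_p\cup i\Lambda$ and complex numbers $(b_\sigma)_{\sigma\in\Sigma}$,
and we write $\beta_\mu=b_{i\mu}$.

\begin{Assumption}\label{ass}
\begin{itemize}
\item[]
\item The set $\Sigma_p\subset(-\infty,-1]$ has no finite accumulation point, and
there is $\gamma\in(-\frac12,\frac12)$ such that
$\sum_{\lambda\in\Sigma_p,\,|\lambda|\le R}|b_\lambda|^2\asymp R^{1-2\gamma}$ for
large $R$.
\item Distinct points of $\Lambda\subset\mathbb R$ are at distance at least $1$, and
$\Lambda$ meets every interval of some fixed length.
\item The $\beta_\mu$ are nonzero, and $\beta_\mu=O(\jb\mu^{-k})$ for every $k$.
\end{itemize}
\end{Assumption}

Let $X=\ell^2(\Sigma)$, with canonical basis $(e_\sigma)$, and let $A$ be the
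diagonal operator $Ae_\sigma=\sigma e_\sigma$ on its maximal domain. It generates a
contraction semigroup and has compact resolvent. Since $\gamma>-1/2$, a dyadic
summation gives $\sum_{\lambda\in\Sigma_p}|b_\lambda/\lambda|^2<\infty$. Hence
$b=(b_\sigma)$ belongs to $X_{-1}$, and we may set
\[
h(s)=(s-A_{-1})^{-1}b=\Big(\frac{b_\sigma}{s-\sigma}\Big)_{\sigma\in\Sigma}\in X,
\qquad s\notin\Sigma.
\]
Feedbacks $K$ for $(A,b)$ and the operators $A_K$ are defined as in Definition
\ref{def:feedback}. The critical damping of the frequency $\mu$ will turn out to be
\[
d_\mu=\jb\mu^{\gamma}|\beta_\mu|.
\]
For $0<\theta\le1$, we let $X_\theta\subset X$ be the space with norm
$\|x\|_\theta^2=\|x\|^2+\sum_\mu d_\mu^{-2\theta}|x_{i\mu}|^2$.

\subsection{Arbitrary feedbacks}

\begin{Theorem}\label{theo:obstruction}
Let Assumption \ref{ass} hold, let $K$ be any feedback and let $0<\eta<1$. There is
$C>0$ such that, for every large enough $\tau$, some
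$\nu\in\Lambda\cap[\tau,(1+\eta)\tau]$ has the following properties:
\begin{itemize}
\item[(a)] $A_K$ has an eigenvalue $s$ with $|s-i\nu|\le Cd_\nu$;
\item[(b)] $\|e^{tA_K}e_{i\nu}\|\ge\frac12e^{-Cd_\nu t}$ for all $t\ge0$.
\end{itemize}
Moreover, for every $\mu\in\Lambda$ there is $c_\mu>0$ such that, for large enough
$\tau$ and the same $\nu$,
\begin{itemize}
\item[(c)] $\|e^{tA_K}e_{i\mu}\|\ge c_\mu\nu^{-2}|\beta_\nu|e^{-Cd_\nu t}$ for all
$t\ge0$.
\end{itemize}
\end{Theorem}

\begin{proof}
The implicit constants may depend on $K$ and $\eta$, but not on $\tau$.

\medskip\noindent\underline{Step 1:} The generation of a semigroup limits the size of
$K$.

\smallskip
By the Hille--Yosida theorem, for large real $\tau$ the resolvents
$R(\tau)=(\tau-A)^{-1}$ and $R_K(\tau)=(\tau-A_K)^{-1}$ exist and have norm
$O(1/\tau)$. For $y\in X$, the vector $x=R_K(\tau)y$ satisfies
$(\tau-A_{-1})x=y+bKx$. With $\ell^\tau:=KR_K(\tau)$, this reads
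\begin{equation}\label{eq:rankone}
R_K(\tau)y=R(\tau)y+\ell^\tau(y)h(\tau).
\end{equation}
Hence $\ell^\tau$ is a bounded linear form and $R_K(\tau)$ is compact. We also have
\[
\|h(\tau)\|^2\ge\frac1{4\tau^2}\sum_{\lambda\in\Sigma_p,\,|\lambda|\le\tau}
|b_\lambda|^2\gtrsim\tau^{-1-2\gamma}.
\]
Therefore
\begin{equation}\label{eq:ell}
\tau\|\ell^\tau\|\,\|h(\tau)\|\lesssim1,\qquad
\|\ell^\tau\|\lesssim\tau^{\gamma-1/2}.
\end{equation}
We write $\ell^\tau_\sigma=\ell^\tau(e_\sigma)$, so that
$\sum_\sigma|\ell^\tau_\sigma|^2=\|\ell^\tau\|^2$.

\medskip\noindent\underline{Step 2:} We choose the frequency $\nu$.

\smallskip
We use a truncation of the Weinstein--Aronszajn determinant \cite[Chapter IV,
\S6]{Kato} of the rank-one perturbation \eqref{eq:rankone}. Put
\[
\Sigma_\tau=\Sigma_p\cup\{i\mu:\mu\in\Lambda,\ |\mu|\le\tau/4\},\qquad
\Omega=\{\xi\in\mathbb C:\tfrac12<|\xi|<3,\ |\arg\xi|<\tfrac{3\pi}4\},
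\]
and
\[
F_\tau(\xi)=1-\tau(1-\xi)\sum_{\sigma\in\Sigma_\tau}
\frac{\ell^\tau_\sigma b_\sigma}{\tau\xi-\sigma},\qquad\xi\in\Omega.
\]
For $\xi\in\Omega$ and $\sigma\in\Sigma_\tau$ we have
$|\tau\xi-\sigma|\gtrsim\tau+|\sigma|\ge|\tau-\sigma|$. By the Cauchy--Schwarz
inequality and \eqref{eq:ell}, $F_\tau$ is holomorphic on $\Omega$ and bounded by a
constant $M$ independent of $\tau$. Also, $F_\tau(1)=1$.

By Montel's theorem, the holomorphic functions $F$ on $\Omega$ with $|F|\le M$ and
$F(1)=1$ form a compact set for locally uniform convergence. On this set, the map
\[
F\mapsto\max\{|F(iy)|:1+\eta/3\le y\le1+2\eta/3\}
\]
is continuous. It is positive by the identity theorem, since $\Omega$ is connected.
Call $3c_0>0$ its minimum, and choose $y_\tau\in[1+\eta/3,1+2\eta/3]$ with
$|F_\tau(iy_\tau)|\ge3c_0$. By Cauchy's estimates there is $r\in(0,\eta/3)$,
independent of $\tau$, such that
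\begin{equation}\label{eq:F}
|F_\tau(\xi)|\ge2c_0\quad\text{for }|\xi-iy_\tau|\le r.
\end{equation}
The interval of centre $\tau y_\tau$ and length $r\tau$ is contained in
$[\tau,(1+\eta)\tau]$, and for large $\tau$ it contains $\gtrsim\tau$ points of
$\Lambda$. One of them, which we call $\nu$, must satisfy
\begin{equation}\label{eq:nu}
|\ell^\tau_{i\nu}|\lesssim\tau^{-1/2}\|\ell^\tau\|\lesssim\tau^{\gamma-1}.
\end{equation}

\medskip\noindent\underline{Step 3:} We construct a left eigenvector of $A_K$ and
prove (a) and (b).

\smallskip
The function
\[
G(s)=1-(\tau-s)\sum_{\sigma\neq i\nu}\frac{\ell^\tau_\sigma b_\sigma}{s-\sigma}
\]
is holomorphic near the disc $|s-i\nu|\le1/2$. On this disc we have
$|s-\sigma|\ge1/2$ for $\sigma\ne i\nu$, so
\[
|G(s)-F_\tau(s/\tau)|\lesssim
\tau\|\ell^\tau\|\Big(\sum_{|\mu|>\tau/4}|\beta_\mu|^2\Big)^{1/2}
\xrightarrow[\tau\to\infty]{}0.
\]
By \eqref{eq:F}, $|G|\ge c_0$ on the disc for large $\tau$. Consider the equation
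\begin{equation}\label{eq:char}
(s-i\nu)G(s)=(\tau-s)\ell^\tau_{i\nu}\beta_\nu.
\end{equation}
By \eqref{eq:nu}, its right-hand side is $O(d_\nu)$ on the disc, and $d_\nu\to0$ as
$\tau\to\infty$. Rouch\'e's theorem gives a solution $s$ in the disc, and then
$|s-i\nu|\le Cd_\nu$. We fix this $s$ and define
\[
a=\frac{\beta_\nu}{(\tau-i\nu)G(s)},\qquad\chi_{i\nu}=1,\qquad
\chi_\sigma=a\,\frac{(\tau-s)(\tau-\sigma)}{s-\sigma}\,\ell^\tau_\sigma
\quad(\sigma\neq i\nu).
\]
Since $|\tau-\sigma|/|s-\sigma|\le1+2|\tau-s|\lesssim\tau$, we have
$\sum_{\sigma\ne i\nu}|\chi_\sigma|^2\lesssim\tau^2|\beta_\nu|^2\|\ell^\tau\|^2\to0$.
So for large $\tau$ the form $\chi(x)=\sum\chi_\sigma x_\sigma$ has norm at most $2$.
Next,
\[
\chi(h(\tau))=\frac{\beta_\nu}{\tau-i\nu}+a(1-G(s))=a.
\]
It follows that
\begin{equation}\label{eq:left}
\forall\sigma\in\Sigma,\qquad
\frac{s-\sigma}{(\tau-s)(\tau-\sigma)}\,\chi_\sigma=\chi(h(\tau))\,\ell^\tau_\sigma.
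\end{equation}
Indeed, this is the definition of $\chi_\sigma$ if $\sigma\ne i\nu$, and it is
\eqref{eq:char} if $\sigma=i\nu$. By \eqref{eq:rankone}, the identities
\eqref{eq:left} are equivalent to $\chi R_K(\tau)=(\tau-s)^{-1}\chi$, that is, to
$\chi A_K=s\chi$ on $D(A_K)$. Thus $s-A_K$ is not onto. As $A_K$ has compact
resolvent, $s$ is an eigenvalue, which proves (a). We also get
$\chi e^{tA_K}=e^{st}\chi$, hence
\begin{equation}\label{eq:lower}
\forall\sigma\in\Sigma,\quad\forall t\ge0,\qquad
\|e^{tA_K}e_\sigma\|\ge\tfrac12|\chi_\sigma|e^{-Cd_\nu t}.
\end{equation}
The choice $\sigma=i\nu$ gives (b).

\medskip\noindent\underline{Step 4:} We prove (c).

\smallskip
Fix a number $\tau_0$ to which Step 1 applies. If $\ell^{\tau_0}_{i\mu}=0$, then
\eqref{eq:rankone} shows that $A_Ke_{i\mu}=i\mu e_{i\mu}$. In that case
$\|e^{tA_K}e_{i\mu}\|=1$ and (c) holds. Assume now that $\ell^{\tau_0}_{i\mu}\neq0$.

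Since $\chi A_K=s\chi$, the identities \eqref{eq:left} remain true for the same
$\chi$ and $s$ when $\tau$ is replaced by $\tau_0$. We use them to express the
$\chi_\sigma$, $\sigma\ne i\nu$, in the sum
$\chi(h(\tau_0))=\sum\chi_\sigma b_\sigma/(\tau_0-\sigma)$, and find
\[
\frac{\beta_\nu}{\tau_0-i\nu}=\chi(h(\tau_0))
\Big(1-(\tau_0-s)\sum_{\sigma\ne i\nu}
\frac{\ell^{\tau_0}_\sigma b_\sigma}{s-\sigma}\Big).
\]
The last sum is bounded uniformly in $\tau$, because $|s-\sigma|\ge|\sigma|/2$ on
$\Sigma_p$ and $|s-\sigma|\ge1/2$ on $i\Lambda\setminus\{i\nu\}$. Hence
$|\chi(h(\tau_0))|\gtrsim\nu^{-2}|\beta_\nu|$. Now \eqref{eq:left}, at $\tau_0$ and
$\sigma=i\mu$, gives
\[
|\chi_{i\mu}|=\frac{|\tau_0-s|}{|s-i\mu|}\,|\tau_0-i\mu|\,
|\ell^{\tau_0}_{i\mu}|\,|\chi(h(\tau_0))|.
\]
The first factor tends to $1$ as $\tau\to\infty$, so (c) follows from
\eqref{eq:lower}.
\end{proof}

\subsection{Pole placement}
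We now show that a damping of order $d_\mu$ can be given to all the frequencies at
once. For a bounded family of positive numbers $(\delta_\mu)$, put
$s_\mu=i\mu-\delta_\mu$. Let $A_\delta$ be the diagonal operator with domain $D(A)$
such that $A_\delta e_\lambda=\lambda e_\lambda$ for $\lambda\in\Sigma_p$ and
$A_\delta e_{i\mu}=s_\mu e_{i\mu}$ for $\mu\in\Lambda$. It generates a strongly stable
contraction semigroup.

\begin{Theorem}\label{theo:placement}
Under Assumption \ref{ass}, there is $\epsilon_0>0$ with the following property. Let
$0<\delta_\mu\le\epsilon_0d_\mu$ for all $\mu\in\Lambda$, define $\kappa_\mu$ as in
\eqref{eq:gain}, and put
\[
Kx=-\sum_{\mu\in\Lambda}\kappa_\mu x_{i\mu},\qquad
D(K)=\Big\{x\in X:\sum_\mu\jb\mu^2|x_{i\mu}|^2<\infty\Big\}.
\]
Then $K$ is a feedback, and $A_K=VA_\delta V^{-1}$ for an isomorphism $V$ of $X$
whose inverse is bounded on $X_\theta$ for every $0<\theta\le1$. If moreover
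$(\delta_\mu/\beta_\mu)\in\ell^2$, then $V-I$ is compact, $K$ extends to a bounded
form on $X$, and this extension has the same closed-loop operator.
\end{Theorem}

\begin{proof}
We take $\epsilon_0$ so small that $\delta_\mu\le1/2$ for all $\mu$. Then
$s_\mu\notin\Sigma$. Put $g_\mu=-\delta_\mu/\beta_\mu$, so that
$|g_\mu|\le\epsilon_0\jb\mu^\gamma$. Since $\sum\delta_\mu<\infty$, the products in
\eqref{eq:gain} converge and $|\kappa_\mu|\lesssim|g_\mu|$. As
$\sum\jb\mu^{2\gamma-2}<\infty$, the form $K$ is continuous on $D(K)$ for the natural
norm of that space. It is continuous for the norm of $X$ if $(g_\mu)\in\ell^2$. We
shall use twice the elementary inequality
\begin{equation}\label{eq:peetre}
\frac1{|\mu-\nu|}\le2\,\frac{\jb\mu}{\jb\nu},\qquad\mu,\nu\in\Lambda,\quad\mu\neq\nu.
\end{equation}

\medskip\noindent\underline{Step 1:} We construct $V$.

\smallskip
Set $Ve_\lambda=e_\lambda$ for $\lambda\in\Sigma_p$, and $Ve_{i\nu}=g_\nu h(s_\nu)$
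for $\nu\in\Lambda$. The coordinate of $Ve_{i\nu}$ of index $i\nu$ equals $1$. So the
only nonzero entries of $N=V-I$ are among the
$N_{\sigma,i\nu}=g_\nu b_\sigma/(s_\nu-\sigma)$, $\sigma\ne i\nu$. For the rows
indexed by $i\Lambda$, \eqref{eq:peetre} gives
\begin{equation}\label{eq:N}
|N_{i\mu,i\nu}|\le\frac{|g_\nu||\beta_\mu|}{|\mu-\nu|}
\le2\epsilon_0\,\jb\nu^{\gamma-1}\jb\mu|\beta_\mu|.
\end{equation}
This part of $N$ has Hilbert--Schmidt norm $O(\epsilon_0)$. For the rows indexed by
$\Sigma_p$,
\[
|N_{\lambda,i\nu}|\lesssim\frac{|g_\nu||b_\lambda|}{|\lambda|+\jb\nu}.
\]
For $j,k\ge0$, consider the block $2^j\le|\lambda|<2^{j+1}$,
$2^k\le\jb\nu<2^{k+1}$. By Assumption \ref{ass}, its Hilbert--Schmidt norm is
\[
\lesssim\epsilon_0\,\frac{2^{j(1/2-\gamma)}\,2^{k(1/2+\gamma)}}{2^{\max(j,k)}}
\le\epsilon_0\,2^{-(1/2-|\gamma|)|j-k|}.
\]
By Young's convolution inequality, this part of $N$ has operator norm
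$O(\epsilon_0)$. We fix $\epsilon_0$ so that $\|N\|\le1/2$, and $V$ is then an
isomorphism. If $(g_\nu)\in\ell^2$, the second part of $N$ is Hilbert--Schmidt too,
because $\sum|b_\lambda/\lambda|^2<\infty$. In all cases \eqref{eq:N} yields
\begin{equation}\label{eq:Nc}
\forall c\in X,\qquad|(Nc)_{i\mu}|\lesssim\jb\mu|\beta_\mu|\,\|c\|.
\end{equation}

\medskip\noindent\underline{Step 2:} We identify the closed-loop operator.

\smallskip
For $s\notin\Sigma$ we have $h(s)\in D(K)$ and
\begin{equation}\label{eq:P}
P(s):=\prod_{\mu\in\Lambda}\Big(1+\frac{\delta_\mu}{s-i\mu}\Big)
=1+\sum_{\mu\in\Lambda}\frac{\kappa_\mu\beta_\mu}{s-i\mu}=1-Kh(s).
\end{equation}
Indeed, for a finite subset of $\Lambda$ the middle equality is a partial fraction
decomposition. The residue at $i\mu$ is bounded by $\delta_\mu\exp(\sum\delta_\nu)$,
so dominated convergence gives the general case.

Since $P(s_\nu)=0$, we have $Kh(s_\nu)=1$, and hence
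$(A_{-1}+bK)h(s_\nu)=s_\nu h(s_\nu)$. Also, $Ke_\lambda=0$ for $\lambda\in\Sigma_p$.
Therefore
\[
(A_{-1}+bK)Vc=VA_\delta c
\]
for all finitely supported $c$. By \eqref{eq:Nc}, $V$ maps $D(A)$ continuously into
$D(K)$. Both sides are thus continuous from $D(A)$ to $X_{-1}$, and the identity holds
on $D(A)$. This shows that $A_K$ extends $VA_\delta V^{-1}$.

As $1-VA_\delta V^{-1}$ is onto, the two operators coincide provided that $1-A_K$ is
injective. If $A_Kx=x$, then $x=(Kx)h(1)$. Applying $K$ and using \eqref{eq:P}, we get
$P(1)Kx=0$. The product $P(1)$ converges absolutely and has no zero factor, so $Kx=0$
and $x=0$. When $K$ is bounded, the same argument applies with $D(K)=X$.

\medskip\noindent\underline{Step 3:} We show that $V^{-1}$ is bounded on $X_\theta$.

\smallskip
Let $x\in X_\theta$ and $c=V^{-1}x$, so that $c=x-Nc$. By \eqref{eq:Nc},
\[
|c_{i\nu}|\lesssim\big(d_\nu^\theta+\jb\nu|\beta_\nu|\big)\|x\|_\theta,
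\qquad\text{hence}\qquad
\sum_\nu\jb\nu|g_\nu||c_{i\nu}|\lesssim\|x\|_\theta.
\]
We now combine the first inequality of \eqref{eq:N} with \eqref{eq:peetre}, with the
roles of $\mu$ and $\nu$ exchanged:
\[
|(Nc)_{i\mu}|\le\frac{2|\beta_\mu|}{\jb\mu}\sum_\nu\jb\nu|g_\nu||c_{i\nu}|
\lesssim d_\mu\jb\mu^{-1-\gamma}\|x\|_\theta.
\]
The family $(d_\mu^{1-\theta})$ is bounded because $\theta\le1$, and
$(\jb\mu^{-1-\gamma})$ is square summable because $\gamma>-1/2$. Hence
$\|Nc\|_\theta\lesssim\|x\|_\theta$, and $\|c\|_\theta\lesssim\|x\|_\theta$.
\end{proof}

\begin{Corollary}\label{cor:rate}
Let Assumption \ref{ass} hold and let $0<\theta\le1$. The feedback of Theorem
\ref{theo:placement} with $\delta_\mu=\epsilon d_\mu$, $0<\epsilon\le\epsilon_0$,
satisfies $\|e^{tA_K}\|_{X_\theta\to X}\lesssim(1+t)^{-\theta}$. No feedback satisfies
$\|e^{tA_K}\|_{X_\theta\to X}=o(t^{-\theta})$.
\end{Corollary}

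\begin{proof}
For every feedback given by Theorem \ref{theo:placement},
\begin{equation}\label{eq:sup}
\|e^{tA_K}\|_{X_\theta\to X}\lesssim\|e^{tA_\delta}\|_{X_\theta\to X}
\le e^{-t}+\sup_{\mu\in\Lambda}d_\mu^\theta e^{-\delta_\mu t}.
\end{equation}
The first claim follows from $e^{-y}\le y^{-\theta}$, $y>0$, and from the boundedness
of $(d_\mu)$. For the second claim, use Theorem \ref{theo:obstruction}(b) at the times
$t=1/d_\nu$, which tend to infinity with $\tau$. At these times
$\|e^{tA_K}e_{i\nu}\|\ge e^{-C}/2$, while $\|e_{i\nu}\|_\theta\lesssim t^\theta$.
\end{proof}

\section{Application to the heat-wave cascade}\label{sec:application}

\subsection{Diagonalization}
We return to the $\Lambda$ and $\beta_\mu$ of the introduction, and we set
\[
\Sigma_p=\{-j^2\pi^2:j\ge1\},\qquad b_{-j^2\pi^2}=\sqrt2(-1)^j,\qquad
b_{i\mu}=\beta_\mu.
\]
Define $\cT\bZ=(x_\sigma)_{\sigma\in\Sigma}$ by
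$x_{-j^2\pi^2}=\sqrt2\int_0^1z\cos(j\pi x)\,dx$ and $x_{i\mu}=p_\mu(\bZ)$. The next
lemma is an explicit form of the Riesz basis property
\cite[Proposition 1.2]{DML}.

\begin{Lemma}\label{lem:diag}
Assumption \ref{ass} holds with $\gamma=1/4$, and
\begin{equation}\label{eq:d}
d_\mu\asymp\jb\mu^{-1/4}e^{-\sqrt{|\mu|/2}}.
\end{equation}
The map $\cT:\cX\to X$ is an isomorphism, and it differs from a unitary operator $\cU$
by a compact operator. It transforms $(\cA,\cB)$ into $(A,b)$, and $\cG_\theta$ into
$X_\theta$ with equivalent norms. In particular, \eqref{eq:modes} holds.
\end{Lemma}

\begin{proof}
For $\mu\neq0$ the real part of $\sqrt{i\mu}$ is $\sqrt{|\mu|/2}\ge\sqrt\pi/2$.
Therefore $|\sinh\sqrt{i\mu}|\asymp e^{\sqrt{|\mu|/2}}$. This gives the estimate of
$\beta_\mu$ in \eqref{eq:modes}, as well as
\begin{equation}\label{eq:phi}
|\varphi_\mu(x)|\lesssim|\mu|^{-1/2}e^{-x\sqrt{|\mu|/2}},\qquad
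\|\varphi_\mu\|_{L^2}^2\lesssim|\mu|^{-3/2}.
\end{equation}
Since $\sum_{\lambda\in\Sigma_p,\,|\lambda|\le R}|b_\lambda|^2\asymp R^{1/2}$,
Assumption \ref{ass} holds with $\gamma=1/4$, and \eqref{eq:d} follows.

The functions $1$ and $\sqrt2\cos(j\pi x)$ form an orthonormal basis of $L^2(0,1)$,
and the $f_\mu$, $\mu\ne0$, form an orthonormal basis of $W$. Let $\cU:\cX\to X$ be
the coordinate map in the resulting basis of $\cX$. For $\mathsf w\in W$ we have
\[
\cT(z,\mathsf w)=\cU(z,\mathsf w+\Pi z),\qquad
\Pi z=\sum_{\mu\neq0}\Big(\int_0^1z\varphi_\mu\,dx\Big)f_\mu.
\]
By \eqref{eq:phi}, $\Pi$ is Hilbert--Schmidt. So $\cT$ is an isomorphism and
$\cT-\cU$ is compact. The claim on $\cG_\theta$ follows from \eqref{eq:d}.

Finally, $(\cT\bZ)_\sigma=\langle\bZ,\Phi_\sigma\rangle$, where
\[
\Phi_{-j^2\pi^2}=(\sqrt2\cos j\pi x,0,0),\qquad\Phi_0=(1,0,0),\qquad
\Phi_{i\mu}=(\overline{\varphi_\mu},f_\mu)\quad(\mu\neq0).
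\]
We have $\varphi_\mu''=i\mu\varphi_\mu$, $\varphi_\mu'(0)=1$ and $\varphi_\mu'(1)=0$.
With \eqref{eq:adjoint}, this gives $\Phi_\sigma\in D(\cA^*)$,
$\cA^*\Phi_\sigma=\bar\sigma\Phi_\sigma$ and $\cB^*\Phi_\sigma=\overline{b_\sigma}$
for all $\sigma$. Hence $\cT e^{t\cA}=e^{tA}\cT$. So $\cT$ extends to an isomorphism
$\cX_{-1}\to X_{-1}$, still given by the pairings with the $\Phi_\sigma$, and
$\cT\cB=b$.
\end{proof}

Consequently, $\cK$ is a feedback for $(\cA,\cB)$ if and only if $K=\cK\cT^{-1}$ is a
feedback for $(A,b)$, and then $\cA_\cK=\cT^{-1}A_K\cT$. Also, $\cT\bZ_\mu=e_{i\mu}$,
since $\cA\bZ_\mu=i\mu\bZ_\mu$ and $p_\mu(\bZ_\mu)=1$. From now on we fix
$0<\epsilon\le\epsilon_0$. By Theorem \ref{theo:placement}, $\cK_1$ and $\cK_2$ are
feedbacks, $\cK_1$ is bounded, and both closed-loop semigroups are bounded and
strongly stable.

\subsection{The logarithmic rate}

\begin{proof}[Proof of Theorem \ref{theo:log}]
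\underline{Step 1:} We prove the lower bound.

\smallskip
Let $\cK$ be any feedback and $0<\eta<1$. For large $t$, apply Theorem
\ref{theo:obstruction} with $\tau=2\log^2t$. By \eqref{eq:d},
\begin{equation}\label{eq:choice}
\nu\le2(1+\eta)\log^2t,\qquad d_\nu t\lesssim(\log t)^{-1/2}.
\end{equation}
An eigenvector of $\cA_\cK$ for the eigenvalue $s$ gives
\[
m_{\cK,n}(t)\ge\frac{e^{t\operatorname{Re}s}}{1+|s|^n}
\ge\frac{1-o(1)}{(2(1+\eta)\log^2t)^n}.
\]
Since $\eta$ is arbitrary, (i) follows.

\medskip\noindent\underline{Step 2:} We estimate the diagonal semigroup associated
with $\cK_1$.

\smallskip
Here $\delta_\mu\asymp\jb\mu^{-3/2}e^{-\sqrt{|\mu|/2}}$, and $A_\delta$ has a bounded
inverse. Consider the diagonal operator
\[
Q(t)=(2\log^2t)^n\,e^{tA_\delta}A_\delta^{-n}.
\]
Its entries indexed by $\Sigma_p$ tend to $0$ uniformly. Let $0<\eta<1$. The entries
with $|\mu|\ge2(1-\eta)^2\log^2t$ have modulus at most $(1-\eta)^{-2n}$. For the other
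values of $\mu$ we have $\delta_\mu t\gtrsim t^\eta(\log t)^{-3}$, so the
corresponding entries tend to $0$ uniformly. Hence
$\limsup_{t\to\infty}\|Q(t)\|\le1$. Each fixed entry tends to $0$, so $Q(t)$ and
$Q(t)^*$ tend to $0$ strongly.

\medskip\noindent\underline{Step 3:} We return to the norm of $\cX$ without losing
the constant.

\smallskip
We have $\cA_{\cK_1}=\cW A_\delta\cW^{-1}$ with $\cW=\cT^{-1}V$. By Lemma
\ref{lem:diag} and Theorem \ref{theo:placement}, $\cW=\cU^{-1}+C_1$ and
$\cW^{-1}=\cU+C_2$ with $C_1$ and $C_2$ compact. By Step 2, $\|C_1Q(t)\|\to0$ and
$\|Q(t)C_2\|\to0$. Therefore
\[
(2\log^2t)^n\,m_{\cK_1,n}(t)\le\|\cW Q(t)\cW^{-1}\|=\|Q(t)\|+o(1)\le1+o(1).
\]
Together with (i), this proves (ii).
\end{proof}

\subsection{The polynomial rates}

\begin{proof}[Proof of Theorem \ref{theo:poly}]
For $\cK_2$ we have $\delta_\mu=\epsilon d_\mu$. So (i) and (ii) follow from Corollary
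\ref{cor:rate} and Lemma \ref{lem:diag}. For (iii), choose $0<\eta<1$ with
$\sqrt{1+\eta}<a$, and apply Theorem \ref{theo:obstruction}(c) with
$\tau=2\log^2t$. By \eqref{eq:modes} and \eqref{eq:choice}, for all large $t$,
\[
\|e^{t\cA_\cK}\bZ_\mu\|\gtrsim\nu^{-5/2}e^{-\sqrt{\nu/2}}
\gtrsim(\log t)^{-5}\,t^{-\sqrt{1+\eta}}.\qedhere
\]
\end{proof}

\begin{Remark}
Each of our two feedbacks is nearly optimal for the other problem. Step 2 above also
applies to $\cK_2$, and gives $m_{\cK_2,n}(t)\lesssim(\log t)^{-2n}$ for large $t$. For
$\cK_1$ we use \eqref{eq:sup}, with $d_\mu\lesssim1/t$ when $|\mu|\ge2\log^2t$, and
$e^{-\delta_\mu t}\le(\delta_\mu t)^{-\theta}$ otherwise. This gives
$\|e^{t\cA_{\cK_1}}\|_{\cG_\theta\to\cX}\lesssim t^{-\theta}(\log t)^{5\theta/2}$ for
large $t$.
\end{Remark}

\subsection{Arbitrary controls}

\begin{proof}[Proof of Proposition \ref{prop:open}]
We eliminate the control by means of the mean temperature. For $\mu\ne0$ put
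$q_\mu=p_\mu-\beta_\mu p_0$. By \eqref{eq:phi}, this linear form on $\cX$ has norm
$1+o(1)$ as $|\mu|\to\infty$. By \eqref{eq:modes},
$\dot q_\mu=i\mu q_\mu+i\mu\beta_\mu p_0$, whatever the control. Hence
\begin{equation}\label{eq:q}
|q_\mu(\bZ^0)|\le|q_\mu(\bZ(t))|+|\mu\beta_\mu|\int_0^t\|z(t')\|_{L^2}\,dt'.
\end{equation}
For a feedback $\cK$, the same computation holds when $\bZ^0\in D(\cA_\cK)$, and
\eqref{eq:q} extends to all $\bZ^0\in\cX$ by density.

Under the hypothesis of (i), \eqref{eq:q} gives
$|p_\mu(\bZ^0)|\lesssim|\beta_\mu|+t^{-\theta}+|\mu\beta_\mu|t^{1-\theta}$ for all
$t>0$. The choice $t=|\mu\beta_\mu|^{-1}$ yields
\[
|p_\mu(\bZ^0)|\lesssim|\mu\beta_\mu|^\theta
\lesssim|\mu|^{\theta/2}e^{-\theta\sqrt{|\mu|/2}}.
\]
So $\bZ^0\in\cG_{\theta'}$ for all $0<\theta'<\theta$.

For (ii), fix $\eta>0$. Given a large $t$, let $\mu$ be the first point of $\Lambda$
above $2(1+\eta)^2\log^2t$, and take $\bZ^0=\bZ_\mu/(1+\mu^n)$. The left-hand side of
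\eqref{eq:q} equals $1/(1+\mu^n)$, and its last term is $O(t^{-\eta}\log t)$. Hence
$\|\bZ(t)\|\ge(1-o(1))\mu^{-n}$. Since $\eta$ is arbitrary, (ii) follows.
\end{proof}

\appendix
\section{The collocated feedback}\label{app}
We follow the notation of \cite[\S3.4]{DML}. For a fixed $\alpha>0$, $A_\alpha$ is the
operator $\partial_{xx}$ with the boundary conditions $z_x(0)=z_x(1)+\alpha z(1)=0$.
Its eigenvalues are $-\lambda_{j,\alpha}$, with real normalized eigenfunctions
$e_{j,\alpha}$. The operator $B$ is the Dirac mass at $x=1$, and $E$ is the
skew-adjoint wave generator on $W$. The solution $\Pi_\alpha$ of the Sylvester equation
defined in \cite[Proposition 3.3]{DML} satisfies, for $\mu\in\Lambda\setminus\{0\}$,
\[
\langle\Pi_\alpha z,f_\mu\rangle=-\int_0^\infty e^{-i\mu t}(e^{tA_\alpha}z)(0)\,dt
=-\int_0^1\Gamma_{i\mu}(x)z(x)\,dx.
\]
Here $\Gamma_s$ is the Green function of $s-A_\alpha$ with one argument at $0$:
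\[
\Gamma_s(x)=\frac{\cosh(\sqrt s(1-x))+\alpha s^{-1/2}\sinh(\sqrt s(1-x))}
{\sqrt s\sinh\sqrt s+\alpha\cosh\sqrt s}.
\]
It follows that, as $|\mu|\to\infty$,
\begin{equation}\label{eq:true}
\|\Pi_\alpha^*f_\mu\|_{L^2}\to0,\qquad
|(\Pi_\alpha B)^*f_\mu|=|\Gamma_{i\mu}(1)|\asymp|\mu|^{-1/2}e^{-\sqrt{|\mu|/2}}.
\end{equation}

\begin{Remark}
Step 3 of the proof of \cite[Theorem 1.6]{DML} claims that, for small $\alpha$ and
large $|\mu|$, the series
$\sum_je_{j,\alpha}(1)e_{j,\alpha}(0)/(i\mu-\lambda_{j,\alpha})$ has modulus at least
$c/|\mu|$. This series equals $-\Gamma_{-i\mu}(1)$, so by \eqref{eq:true} it decays
faster than any power of $|\mu|$. The discrepancy comes from \cite[Lemma 3.13]{DML}.
The coefficient of $\alpha^{5/2}$ in $\sqrt{\lambda_{1,\alpha}}$ is $11/360$ and not
$2/45$, because a term $b^2$ is missing from the equation that determines it. After
this correction, the coefficient of $\alpha^2$ in $e_{1,\alpha}(1)e_{1,\alpha}(0)$ is
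$-1/40$ instead of $-7/180$. The difference, $1/72$, exactly cancels the term
$-\alpha^2/(72i\mu)$ on which the claimed lower bound rests.
\end{Remark}

\begin{proof}[Proof of Proposition \ref{prop:collocated}]
In the coordinates $z$ and $p=\mathsf w+\Pi_\alpha z$, the closed loop of \cite{DML}
is
\[
\dot z=A_\alpha z+Bv,\qquad\dot p=Ep+\Pi_\alpha Bv,\qquad v=-(\Pi_\alpha B)^*p,
\]
where $\Pi_\alpha B\in W$. The domain of its generator is given by $p\in D(E)$,
$z\in H^2(0,1)$, $z_x(0)=0$ and $z_x(1)+\alpha z(1)=v$.

Given a large $t$, let $\nu$ be the first point of $\Lambda$ above $\frac12\log^2t$,
and consider any solution with $p(0)=f_\nu$. Since $\frac{d}{dt}\|p\|^2=-2|v|^2$, we
have $\int_0^\infty|v|^2\le1/2$. Duhamel's formula, the Cauchy--Schwarz inequality and
\eqref{eq:true} give
\[
|\langle p(t),f_\nu\rangle|\ge1-|\Gamma_{i\nu}(1)|\sqrt{t/2}=1-O(1/\log t).
\]
As $|\langle p,f_\nu\rangle|\le(1+\|\Pi_\alpha^*f_\nu\|)\|\bZ\|$, we obtain
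$\|\bZ(t)\|\ge1-o(1)$.

This applies to $\bZ^0=\bZ_\nu$, for which
$\|\bZ^0\|_{\cG_\theta}\asymp(t\log t)^{\theta/2}$, and proves the second claim. For the
first claim, take
\[
\bZ^0=(z^0,f_\nu-\Pi_\alpha z^0),\qquad
z^0(x)=-\frac{x^2}{2+\alpha}\,(\Pi_\alpha B)^*f_\nu.
\]
This state lies in the domain of the closed-loop generator and satisfies
$p(0)=f_\nu$. By \eqref{eq:true},
$\|\bZ^0\|+\|\cA_{\cK_{\rm col}}\bZ^0\|=1+\nu+o(1)$. Hence
$m_{\cK_{\rm col},1}(t)\ge(2-o(1))/\log^2t$.
\end{proof}

\end{document}
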